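# Depth Separation Against Multivariate Gates of Arbitrary Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Depth separations are usually proved by counting the breakpoints available to a shallow network, so they weaken as its nodes become more elaborate. This note proves a separation in which the complexity of the nodes does not enter the bound. In dimension $d$, each shallow node may apply its own piecewise affine function, with any prescribed number of pieces, to $d-k$ linear combinations of its inputs. Even so, there is a data set on which a recurrent ReLU network of polynomial width makes no errors, while a network with one layer fewer needs $\Omega(2^k)$ such nodes to beat random guessing by a constant. More generally, replacing $L$ ReLU layers of large width $w$ by $l\ge4$ layers of $r$-variate nodes costs $w^{\Theta((d-r)L/l)}$ nodes, up to a factor of $l$. The lower bound extends to piecewise polynomial nodes.

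## 1 Overview

A network consists of nodes arranged in layers, ending in one output node. In the standard model, each node applies an activation $\sigma:\mathbb R\to\mathbb R$, such as the ReLU $\sigma_{\mathrm R}(z)=\max\{0,z\}$, to an affine function of the preceding layer. Write $\mathcal N(\sigma;m,l)$ for the functions computed with $l$ layers of at most $m$ nodes each. A function $f$ predicts the label $\tilde f(x):=\mathbb 1[f(x)\ge1/2]$. Its *classification error* $\mathcal R_{\mathrm z}(f)$ on a finite list of labeled points is the fraction that it mislabels.

Call $\sigma$ *$t$-sawtooth* if it is affine on each of at most $t$ intervals partitioning $\mathbb R$. Abernethy, Kulesza and Telgarsky [1] give $2^k+1$ points that are fit exactly in $\mathcal N(\sigma_{\mathrm R};2,2k)$, while $\mathcal N(\sigma;m,l)$ has error at least $1/6$ whenever $mt\le2^{(k-2)/l}$. That bound needs a large gap in depth, and it lets pieces be exchanged freely for nodes.

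The shallow networks here are far more powerful. A *gate* of arity $r$, degree $\Delta\geq 1$ and complexity $t$ is a function $\sigma:\mathbb R^r\to\mathbb R$ with the following property: there are $t$ polynomials of degree at most $t$ such that, on each set where their signs $(-,0,+)$ are fixed, $\sigma$ is a polynomial of degree at most $\Delta$. Continuity is not required. For large $t$, any ReLU network with $r$ inputs, however deep, is a single gate of degree one.

Let $\mathcal G^\Delta_{r,t}(N,l)$ consist of the networks with at most $l$ layers and at most $N$ nodes in total, where each node applies its own gate to $r$ affine functions of the input and of all earlier layers. Weights are unrestricted, and the superscript is dropped when $\Delta=1$. In particular, $\mathcal N(\sigma;m,l)\subseteq\mathcal G_{1,t}(ml,l)$ for every $t$-sawtooth $\sigma$.

**Theorem 1.1 (Representation result).** *Let integers $d>r\ge1$, $L>l\ge1$, $p\ge2$, $t\ge1$ and a real $\epsilon>0$ be given. Set $k:=d-r$ and $s:=\lfloor (L-1)/l\rfloor$. There is a finite set of labeled points in $\mathbb R^d$ on which, for every $N$,*

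$$\min_{f\in\mathcal N(\sigma_{\mathrm R};\,9pkr^2,\,L)}\mathcal R_{\mathrm z}(f)=0\qquad\text{and}\qquad\min_{g\in\mathcal G_{r,t}(N,l)}\mathcal R_{\mathrm z}(g)\ \ge\ \frac12-\frac{N}{2p^{ks}}-\epsilon .$$

*The perfect classifier is recurrent: it iterates one map with a single hidden layer $L-1$ times, and then applies an output node.*

Neither the width nor the lower bound involves $t$. Three cases with $p=2$ show the range of the result.

- **Ordinary activations** ($r=1$, $L=l+1$). Removing one layer from a network of width $18k$ costs $\Omega(2^k)$ nodes, however many pieces the activations have.
- **Gates that see most of the input** ($r=\lfloor0.99d\rfloor$, $L=l+1$). Removing one layer from a network of width $O(d^3)$ still costs $2^{\Omega(d)}$ nodes.
- **The largest possible arity** ($r=d-1$). Width $O(d^2)$ forces $\Omega(2^{\lfloor (L-1)/l\rfloor})$ nodes. At arity $d$, a single gate computes the whole deep network.

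The exponent is optimal up to a constant factor.

**Theorem 1.2 (Matching simulation).** *Given $d>r\ge1$, $L>l\ge4$ and $w\ge1$, there is a $t$ with the following property. For every $f\in\mathcal N(\sigma_{\mathrm R};w,L)$ and every bounded $X\subset\mathbb R^d$, some $g\in\mathcal G_{r,t}(N,l)$ satisfies $\tilde g=\tilde f$ on $X$, with $N\le l(d+2)(w+1)^{6(d-r)L/l}$.*

To compare the two theorems, suppose $w\ge(18d^3)^2$. Take $p=\lfloor w/(9kr^2)\rfloor\ge\sqrt w$ and $\epsilon=1/8$, and note that $s\ge L/(2l)$. For all large $t$, the worst-case number of nodes needed to reach error $1/4$ on data labeled by $\mathcal N(\sigma_{\mathrm R};w,L)$ then lies between

$$\tfrac14\,w^{(d-r)L/(4l)}\qquad\text{and}\qquad l(d+2)(w+1)^{6(d-r)L/l}.$$

The cost of lost depth is therefore governed by $d-r$, the number of directions that a gate cannot see.

Telgarsky [2] extended the bound of [1] to semi-algebraic gates, separating $2k^3+8$ layers from $k$ layers. His node bound is divided by the number of predicates in a gate and by their degree. Arora et al. [3] sharpened the tradeoff for the ReLU. Eldan and Shamir [4] allow very general univariate activations, and Koutschan et al. [5] prove an exact lower bound for maxima of small arity, but both treat only one hidden layer.

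The closest work is the recent hierarchy of Safran [6]. It gives a ReLU network with $l+1$ layers and width $O(d^4)$ against which every ReLU network with $l$ layers and width at most $2^d/(2d(l-1))$ has squared error at least $1/24$. Already at $r=1$, Theorem 1.1 reduces the deep width to $O(d)$, gives classification error near $1/2$, and permits activations with arbitrarily many pieces. The proof shares Safran's plan of nesting small copies of a problem in general position and fixing the shallow network's behavior one layer at a time; self-similar data also appear in [7]. His argument counts the copies cut by each activation hyperplane, and so pays for every piece. The new step here is a count that does not depend on the pieces.

The data in Theorem 1.1 must depend on $t$, since one $n$-sawtooth node fits any $n$ distinct points. They also have structure at very fine scales, for which no explicit bound is claimed. For sufficiently regular data, separations between fixed depths run into open problems about threshold circuits [8].

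## 2 Representation results

A gate of arity $r$ is blind to at least $d-r$ directions. Spread the data along an $r$-dimensional flat, in small clusters transverse to it. If no blind direction is parallel to the flat, the boundaries of the gate's pieces cross the flat instead of running along it, and so they miss almost every cluster. This holds for any fixed number of boundaries. It therefore suffices to find exponentially many flats, decodable by one ReLU layer, such that each gate can be aligned with only a few of them.

Write $x=(z,u)\in\mathbb R^r\times\mathbb R^D$, and let $\hat z:=(1,z)$, with coordinates indexed from $0$. A *table* is a family of matrices $A_{i,c}\in\mathbb R^{D\times(r+1)}$ for $i\in[D]$ and $c\in[q]$. Each word $b\in[q]^D$ defines a matrix and a flat,

$$J_b:=\sum_{i=1}^DA_{i,b_i},\qquad F_b:=\{(z,J_b\hat z):z\in\mathbb R^r\}.$$

If $A_{i,c}$ has entry $c$ in position $(i,0)$ and zeros elsewhere, then $J_b\hat z=b$. Fix a small perturbation of this table whose entries are algebraically independent over $\mathbb Q$, and which satisfies $\|J_b\hat z-b\|_\infty\le1/8$ for all $b$ and all $z\in[0,1]^r$.

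For a scale $\lambda\in(0,1/(16q)]$, set $T_b(z,u):=(z,J_b\hat z+\lambda u)$ and $U:=[-2q,2q]^D$. For $z\in[0,1]^r$,

$$T_b(\{z\}\times U)\ \subseteq\ \{z\}\times\big(b+[-\tfrac14,\tfrac14]^D\big)\ \subseteq\ \{z\}\times U.\tag{1}$$

Let $Z:=\{1/\Gamma,2/\Gamma,\dots,1\}^r$ for a positive integer $\Gamma$. The data set contains the point

$$T_{b^1}\circ\cdots\circ T_{b^{L-1}}\big(z,(2y-1)e_1\big)\quad\text{with label }y\tag{2}$$

for every $z\in Z$, $b^1,\dots,b^{L-1}\in[q]^D$ and $y\in\{0,1\}$.

Alignment is conveniently expressed with differential forms, which also handle polynomial gates. Call the flats *$(E,\delta)$-transverse* if there is a compact set $\Omega$ of nonzero $r$-forms on $\mathbb R^{r+D}$, with polynomial coefficients of bounded degree, such that:

- **(a)** for every polynomial map $\varphi:\mathbb R^{r+D}\to\mathbb R^r$ of degree at most $E$, some $\omega\in\Omega$ has $\mathrm d\varphi_i\wedge\omega=0$ for all $i$;
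- **(b)** every $\omega\in\Omega$ pulls back to zero on $F_b$ for at most a fraction $\delta$ of the words $b$.

For $E=1$ this is a rank-preserving family of subspaces in the spirit of Gabizon and Raz [9]. Here the family must also have the additive form of $J_b$, so that one layer can decode it.

**Lemma 2.1.** *If $D=k$ and $q=p(r+1)$, the flats are $(1,p^{-k})$-transverse.*

Transversality is all that the lower bound needs.

**Lemma 2.2.** *Suppose the flats are $(\Delta^{l-1},\delta)$-transverse, and let $s=\lfloor(L-1)/l\rfloor$. For every $t$ and $\epsilon>0$ there are $\Gamma$ and $\lambda$ such that, for all $N$, every $g\in\mathcal G^\Delta_{r,t}(N,l)$ has $\mathcal R_{\mathrm z}(g)\ge(1-N\delta^s)/2-\epsilon$ on the data (2).*

For the upper bound, one ReLU layer can read $b$ from (1) and subtract $J_b\hat z$, which exposes the next word.

**Lemma 2.3.** *For all $\Gamma$ and $\lambda$ as above, a recurrent ReLU network with $L$ layers and width $Dq(r+2)+2(D+r+1)$ classifies the data (2) perfectly.*

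These lemmas and Theorem 1.1 are proved in Appendix A, and Theorem 1.2 is proved in Appendix B.

## 3 Extensions

The results of this section are proved in Appendix C. First, the pieces may be polynomial.

**Theorem 3.1.** *Given $k,r,\Delta\ge1$, let $p,L,l,s,t,\epsilon$ be as in Theorem 1.1 and set $\nu:=r\Delta^{l-1}$. The conclusion of Theorem 1.1 holds for $\mathcal G^\Delta_{r,t}(N,l)$, with data in dimension $r+\nu k$ and a deep network of width $12pkr^2\nu^3$.*

For fixed $p$, depth, arity and degree, this width is still linear in $k$. The case $r=1$ covers Kolmogorov–Arnold networks [10] with purely spline edges, and shows that refining their grids cannot replace depth.

Second, the deep network depends on $t$ and $\epsilon$ only through the number $\lambda$. Additional input coordinates remove this dependence.

**Corollary 3.2.** *For $k,r,p,L,l,s$ as in Theorem 1.1, there is one ReLU network $f$, with $k+(r+1)(L-1)$ inputs, $L$ layers and width at most $9pkr^2+2(r+1)L$, such that $\tilde g\neq\tilde f$ for every $t$ and every $g\in\mathcal G_{r,t}(N,l)$ with $N<p^{ks}$.*

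Finally, for sawtooth activations the number of points can be nearly linear in $t$. As noted above, it must exceed $t$.

**Corollary 3.3.** *In Theorem 1.1 take $r=1$, fix $N$ and $n$, and set $W:=N(d+N+3t)$. There is a list of $n$ points, classified perfectly in $\mathcal N(\sigma_{\mathrm R};9pk,L)$, on which every network with at most $l$ layers and $N$ nodes, each with its own $t$-sawtooth activation, has error at least*

$$\frac12-\frac N{2p^{ks}}-5\sqrt{\frac{Wl\ln(44nl)}{n}}.$$

## A Proof of Theorem 1.1

### A.1 Proof of lower bound

The argument first establishes transversality, then treats one node at one scale, and finally passes through the layers.

The *indicator vector* of $b\in[q]^k$ is $(\mathbb 1[b_i=c])_{i,c}\in\mathbb R^{kq}$. The following count is a variant of Odlyzko's bound on the number of cube vertices in a subspace [11].

**Lemma A.1.** *If the indicator vectors of a nonempty $S\subseteq[q]^k$ have an affine hull of dimension $R$, then $|S|\le(1+R/k)^k$.*

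*Proof.* Let $R_i$ be the dimension of the hull after projecting to the first $i$ letters, so $R_0=0$ and $R_k=R$. Suppose a prefix of length $i-1$ has $m$ possible next letters in $S$. Taking differences gives $m-1$ independent directions of the $i$th hull that vanish under projection to the $(i-1)$st. Hence $m\le1+R_i-R_{i-1}$. Thus $|S|\le\prod_i(1+R_i-R_{i-1})$, and the AM–GM inequality finishes the proof. □

*Proof of Lemma 2.1.* Let $\Omega$ consist of the wedges of $r$ orthonormal constant $1$-forms. This set is compact. Property (a) holds by choosing the $1$-forms so that their span contains every $\mathrm d\varphi_i$.

For (b), fix $\omega\in\Omega$. Up to a nonzero factor, it is the wedge of the rows of an $r\times(r+k)$ matrix $\Lambda$ containing an $r\times r$ identity submatrix. The entries of $\Lambda$ generate a field $\mathbb K$ of transcendence degree at most $rk$ over $\mathbb Q$.

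Write $J=(v\mid M)$ with $M\in\mathbb R^{k\times r}$. The pullback of $\omega$ under $z\mapsto(z,J\hat z)$ vanishes exactly when

$$Q(J):=\det\left(\Lambda\begin{pmatrix}I_r\\M\end{pmatrix}\right)=0.$$

The polynomial $Q$ has coefficients in $\mathbb K$, and it is nonzero. Indeed, the $k$-dimensional spaces $\ker\Lambda$ and $\{0\}\times\mathbb R^k$ have a common complement. This complement is the graph of some $M$, and $\Lambda$ is injective on it.

Suppose $S:=\{b:Q(J_b)=0\}$ is nonempty, and let $R$ be as in Lemma A.1. Choose $R$ words in $S$ with linearly independent indicator vectors. Each of their matrices $J_b$ has $a:=k(r+1)$ entries. These $Ra$ entries are linearly independent rational combinations of the table entries, so they are algebraically independent over $\mathbb Q$. On the other hand, each of the $R$ matrices satisfies a nonzero polynomial equation over $\mathbb K$. Comparing transcendence degrees gives

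$$Ra\le rk+R(a-1).$$

Hence $R\le rk$, and Lemma A.1 yields $|S|\le(1+r)^k=p^{-k}q^k$. □

The next lemma is a familiar fact about hypersurfaces tangent to a foliation. It holds for $h$ of any degree, and this is why $t$ disappears from the bound.

**Lemma A.2.** *Let $h$ be a nonzero polynomial and $\omega$ a polynomial form with $\mathrm dh\wedge\omega=0$. If $h$ vanishes on $F_b$, then $\omega$ pulls back to zero on $F_b$.*

*Proof.* Change coordinates affinely so that $F_b=\{u=0\}$. Give each $u_i$ and $\mathrm du_i$ weight one, and each $z_i$ and $\mathrm dz_i$ weight zero. The weight-zero part $\omega_0$ of $\omega$ is its pullback to $F_b$.

Let $h_\mu$ be the nonzero part of $h$ of least weight $\mu$. Since $h$ vanishes on $F_b$, we have $\mu\ge1$. The weight-$\mu$ part of the hypothesis reads $\mathrm dh_\mu\wedge\omega_0=0$. Collecting the terms containing $\mathrm du_i$ gives $(\partial h_\mu/\partial u_i)\,\omega_0=0$ for every $i$. At least one of these partial derivatives is a nonzero polynomial, so $\omega_0=0$. □

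Given $t$ and $E$, a *test* is a list $(P_1\circ\varphi,\dots,P_t\circ\varphi)$, where $\varphi:\mathbb R^{r+D}\to\mathbb R^r$ is polynomial of degree at most $E$ and each $P_i$ is polynomial of degree at most $t$. A test is *settled* on a set if its sign vector is constant there. Precomposing a test with an affine map gives another test.

**Lemma A.3.** *Suppose the flats are $(E,\delta)$-transverse, and fix $t$ and $\Gamma$. There is a $\lambda\in(0,1/(16q)]$ such that every test $\tau$ has a set $\mathrm{Bad}(\tau)\subseteq[q]^D$ of density at most $\delta$ with the following property. If $b\notin\mathrm{Bad}(\tau)$, then $\tau$ is settled on $T_b(\{z\}\times U)$ for all but a fraction $t^2E/\Gamma$ of the points $z\in Z$.*

*Proof.* Fix a norm on the polynomials of degree at most $t^2E$. The set

$$K:=\{(h,\omega):\ \deg h\le t^2E,\ \|h\|=1,\ \omega\in\Omega,\ \mathrm dh\wedge\omega=0\}$$

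is compact. There are finitely many *centers* $(z,J_b\hat z)$ with $z\in Z$ and $b\in[q]^D$. By continuity, each $(h^*,\omega^*)\in K$ therefore has a neighborhood and a scale $\lambda^*>0$ such that, for every $(h,\omega)$ in the neighborhood and every center where $h^*\ne0$, the polynomial $h$ has no zero on $\{z\}\times(J_b\hat z+\lambda^*U)$. Take a finite subcover, and let $\lambda$ be the minimum of its scales and $1/(16q)$.

Given a test $\tau$, let $h$ be the product of those of its entries that are not identically zero, scaled to norm one. (The empty product is constant.) Take $\omega$ from (a). Since $h$ is a polynomial in $\varphi$, the chain rule gives $\mathrm dh\wedge\omega=0$. So $(h,\omega)$ belongs to $K$, and lies in the neighborhood of some $(h^*,\omega^*)$ from the subcover. Define

$$\mathrm{Bad}(\tau):=\{b:h^*\text{ vanishes identically on }F_b\}.$$

By Lemma A.2 applied to $(h^*,\omega^*)$, and by (b), this set has density at most $\delta$.

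For any other $b$, the polynomial $z\mapsto h^*(z,J_b\hat z)$ is nonzero. By the Schwartz–Zippel lemma, it vanishes on at most a fraction $t^2E/\Gamma$ of $Z$. For each remaining $z$, the polynomial $h$ has no zero on the connected set $T_b(\{z\}\times U)$, so every entry of $\tau$ has constant sign there. □

*Proof of Lemma 2.2.* Put $E:=\Delta^{l-1}$ and $N_0:=\lceil\delta^{-s}\rceil$. The claim is trivial for $N>N_0$, so assume $N\le N_0$.

The output gate has at most $3^t$ polynomial pieces. Add each piece minus $1/2$ to its list of defining polynomials. After replacing $t$ by $t+3^t+\Delta$, we may thus assume that the sign vector of the output gate determines $\tilde g$. With this new $t$, choose

$$\Gamma\ge LN_0\,3^{tN_0}\,t^2E/\epsilon,$$

and take $\lambda$ from Lemma A.3. Neither choice depends on the network.

Now fix $g$. Assign a sign vector to every node, and replace each gate by the corresponding polynomial piece (by zero if that sign vector never occurs). The arguments of a node in layer $j$ become polynomials in $x$ of degree at most $\Delta^{j-1}\le E$. Composing them with the defining polynomials of its gate gives a test. Let $\mathcal T$ be the set of tests obtained from all nodes and all assignments, so $|\mathcal T|\le N3^{tN}$.

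Draw $z,b^1,\dots,b^{L-1},y$ independently and uniformly. Define

$$T^{(i)}:=T_{b^1}\circ\cdots\circ T_{b^i},\qquad C_i:=T^{(i)}(\{z\}\times U),$$

where $T^{(0)}$ is the identity. By (1), $C_0\supseteq C_1\supseteq\dots\supseteq C_{L-1}$, and all these sets contain the data point (2).

Say that an *accident* occurs if there are $\tau\in\mathcal T$ and $i\in[L-1]$ such that $b^i\notin\mathrm{Bad}(\tau\circ T^{(i-1)})$ and yet $\tau$ is not settled on $C_i$. Conditionally on all the words, Lemma A.3 and a union bound show that an accident has probability at most $L|\mathcal T|t^2E/\Gamma\le\epsilon$.

For $0\le j\le l$, let $H_j$ be the event that every node in the first $j$ layers has a constant sign vector on $C_{js}$. This is well defined because $ls\le L-1$. The event $H_0$ always holds, and $H_j$ depends only on $z,b^1,\dots,b^{js}$.

Consider a node $v$ in layer $j$. On $H_{j-1}$, every node in an earlier layer uses a single piece throughout $C_{(j-1)s}$. On that set, the sign vector of $v$ is therefore that of a test $\tau_v\in\mathcal T$ determined by $z,b^1,\dots,b^{(j-1)s}$. Say that $v$ *escapes* if $H_{j-1}$ holds and

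$$b^i\in\mathrm{Bad}(\tau_v\circ T^{(i-1)})\qquad\text{for all }(j-1)s<i\le js.$$

Each of these $s$ sets has density at most $\delta$ and is determined before $b^i$ is drawn. Hence $v$ escapes with probability at most $\delta^s$.

Suppose there is no accident and no node escapes. If $H_{j-1}$ holds, each test $\tau_v$ in layer $j$ is settled on some $C_i\supseteq C_{js}$, so $H_j$ holds too. By induction, $H_l$ holds. Therefore

$$\Pr[H_l]\ge1-N\delta^s-\epsilon.$$

On $H_l$, the prediction is constant on $C_{ls}$ and so is determined by $z,b^1,\dots,b^{ls}$. The label $y$ is independent of these variables, which gives $\mathcal R_{\mathrm z}(g)\ge\Pr[H_l]/2$. □

### A.2 Proof of upper bound

*Proof of Lemma 2.3.* The network maintains a state $(\zeta,u)\in\mathbb R^{r+1}\times\mathbb R^D$, initially $(\hat z,u)$. For $i\in[D]$ and $c\in[q]$, define

$$\alpha_{i,c}:=4u_i-(4c-2)\zeta_0,\qquad\gamma_{i,c}:=\big(\sigma_{\mathrm R}(\alpha_{i,c}+\zeta_j)-\sigma_{\mathrm R}(\alpha_{i,c})\big)_{j=0}^r.$$

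With $A_{i,0}:=0$, set

$$\Phi(\zeta,u):=\Big(\lambda\zeta,\ u-\sum_{i,c}(A_{i,c}-A_{i,c-1})\gamma_{i,c}\Big).$$

The map $\Phi$ is positively homogeneous and is a linear function of one ReLU layer. That layer has $r+2$ nodes for each pair $(i,c)$, and two nodes to copy each state coordinate. This is the stated width.

Suppose $\zeta=\hat z$ with $z\in[0,1]^r$, and $\|u-b\|_\infty\le1/4$. Then $\alpha_{i,c}\ge1$ if $b_i\ge c$, and $\alpha_{i,c}\le-1$ otherwise. So $\gamma_{i,c}=\mathbb 1[b_i\ge c]\,\hat z$, and the sum in $\Phi$ telescopes to $J_b\hat z$. By (1),

$$\Phi(\hat z,J_b\hat z+\lambda u')=\lambda\,(\hat z,u')\qquad\text{for all }u'\in U.$$

By homogeneity and induction, $L-1$ applications of $\Phi$ send the point (2) to the state $\lambda^{L-1}(\hat z,(2y-1)e_1)$. The output node $\sigma_{\mathrm R}(1/2+u_1)$ then predicts $y$. The linear map ending each application is absorbed into the next layer, so there are $L$ layers in all. □

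### A.3 Proof of Theorem 1.1

Take $D=k$ and $q=p(r+1)$, so that the data lie in $\mathbb R^d$. The points (2) are distinct by (1) and the injectivity of the maps $T_b$. Lemmas 2.1 and 2.2, with $\Delta=1$ and $\delta=p^{-k}$, give the lower bound. Lemma 2.3 gives a perfect recurrent classifier of width

$$pk(r+1)(r+2)+2(k+r+1)\le6pkr^2+6kr^2\le9pkr^2.\qquad\square$$

## B Proof of Theorem 1.2

One gate of arity $r$ reduces the problem to a search in $k=d-r$ dimensions, and univariate gates carry out the search. In this proof, *bounded* means bounded in terms of $d,w,L,l$ only. Write $x=(z,u)\in\mathbb R^r\times\mathbb R^k$.

Give each hidden node of $f$ a bit recording whether its argument is nonnegative, and give the output node the bit $\tilde f(x)$. Once the bits of earlier layers are fixed, each bit has the form $\mathbb 1[h(x)\ge0]$ with $h$ affine. The inputs with a given complete bit pattern are therefore described by at most $wL$ strict or weak linear inequalities.

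Define the *type* of $z$ to be the set of complete patterns occurring on $\{z\}\times\mathbb R^k$. By Fourier–Motzkin elimination, the type is determined by the signs of a bounded number of affine functions of $z$. The first layer of $g$ is a single gate that outputs an integer code for the type.

Split the layers of $f$ into $\beta:=\lfloor l/2\rfloor-1\ge l/5$ consecutive blocks, each with at most $c:=\lceil L/\beta\rceil\le6L/l$ layers. The construction maintains the following invariant. After layer $2j+1$ of $g$, some linear combination $I$ of node outputs is a bounded nonnegative integer that determines the type and all bits of the first $j$ blocks.

Any $w$ affine functions on $\mathbb R^k$ produce at most $\sum_{i\le k}\binom wi\le(w+1)^k$ bit patterns. Given $I$, the bits of the next $i$ layers therefore have at most $(w+1)^{ki}$ possible values. Since

$$\sum_{i=0}^{c-1}w(w+1)^{ki}\le m:=(w+1)^{kc},$$

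there are affine functions $h_1,\dots,h_m$, depending only on $I$, whose bits $\mathbb 1[h_\mu(x)\ge0]$ determine all bits of the next block.

Two layers compute these bits. Choose $\rho\ge1$ with $X\subseteq[-\rho,\rho]^d$, and put $x_0:=1$. For different values of $I$, the quantity $x_i+3\rho I$ lies in disjoint intervals. A sawtooth with one piece for each value of $I$ can thus map this quantity to $x_i$ times the $i$th coefficient of $h_\mu$. One layer of $(d+1)m$ such nodes, followed by one layer of $m$ threshold nodes, gives all the bits. The new code

$$2^mI+\sum_{\mu=1}^m2^{\mu-1}\mathbb 1[h_\mu(x)\ge0]$$

restores the invariant.

After the last block, one node reads $\tilde f(x)$ from the code. The network has $2\beta+2\le l$ layers and at most $2+\beta(d+2)m\le l(d+2)m$ nodes, and every gate has bounded complexity. □

## C Proofs of the extensions

### C.1 Proof of Theorem 3.1

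Set $E:=\Delta^{l-1}$, so that $\nu=rE$, and choose

$$D:=\nu k,\qquad q:=p\nu\big(1+\nu(r+1)\big),\qquad\theta:=(p\nu)^{-k}.$$

The space $V:=\mathbb R^{D\times(r+1)}$ has dimension $a:=\nu k(r+1)$, and $\theta q^k=(1+a/k)^k$.

**Lemma C.1.** *Let $1\le j\le\nu$. Let matrices $A_{i,c}\in V$, for $i\in[jk]$ and $c\in[q]$, have algebraically independent entries, and let $S\subseteq[q]^{jk}$ have density greater than $j\theta$. Then no nonzero polynomial on $V$ of degree at most $j$ vanishes at all the sums $J_b=\sum_iA_{i,b_i}$ with $b\in S$.*

*Proof.* For fixed $S$, the conclusion says that a certain matrix has full column rank, and the entries of that matrix are integer polynomials in the table. It therefore suffices to exhibit one real table for which the conclusion holds. We use induction on $j$.

For $j=1$, Lemma A.1 shows that the indicator vectors of $S$ have affine dimension greater than $a$. A table is an arbitrary linear map from $\mathbb R^{kq}$ to $V$, so it can be chosen to send these vectors to a set that affinely spans $V$.

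For $j>1$, write $b=(b',b'')$ with $b'\in[q]^k$. Let $S'$ be the set of $b'$ whose fiber $\{b'':(b',b'')\in S\}$ has density greater than $(j-1)\theta$. Then $S'$ has density greater than $\theta$. Choose algebraically independent tables $A'$ and $A''$ for the two parts, with sums $J'$ and $J''$. We claim that the table $(A',\kappa A'')$ works for some $\kappa>0$.

If not, there are polynomials $Q_\kappa$ of norm one and degree at most $j$ that vanish at $J'_{b'}+\kappa J''_{b''}$ for all $b\in S$. Along some sequence $\kappa\to0$, they converge to a polynomial $Q\ne0$.

Fix $b'\in S'$, and let $P_\kappa(Y)$ be the part of $Q_\kappa(J'_{b'}+\kappa Y)$ of degree less than $j$ in $Y$. The omitted part has coefficients $O(\kappa^j)$, so $P_\kappa(J''_{b''})=O(\kappa^j)$ throughout the fiber. By induction, evaluation on this fiber is an injective linear map on polynomials of degree less than $j$, and this map does not depend on $\kappa$. All coefficients of $P_\kappa$ are therefore $O(\kappa^j)$. Consequently, the derivatives of $Q_\kappa$ of order $i<j$ at $J'_{b'}$ are $O(\kappa^{j-i})$.

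In the limit, all derivatives of $Q$ of order less than $j$ vanish at $J'_{b'}$, for every $b'\in S'$. The derivatives of order $j-1$ are affine, so by the case $j=1$ they vanish identically. Thus $\deg Q<j$, and Taylor expansion at any one of these points gives $Q=0$, a contradiction. □

*Proof of Theorem 3.1.* We show that the flats are $(E,p^{-k})$-transverse. Let $\Omega$ be the unit sphere in the space of $r$-forms whose coefficients have degree at most $r(E-1)$.

For (a), take a maximal subfamily of the $\mathrm d\varphi_i$ with nonzero wedge, where the empty wedge is $1$. Extend this wedge by coordinate differentials to a nonzero $r$-form, and normalize. By maximality, the resulting $\omega\in\Omega$ satisfies $\mathrm d\varphi_i\wedge\omega=0$ for all $i$.

For (b), fix $\omega\in\Omega$. At some point $(z^*,u^*)$, it is nonzero on some $r$ vectors. After a small perturbation, the $z$-components of these vectors are linearly independent. Hence some flat $\{u=J^*\hat z\}$ passes through this point with these vectors as tangents.

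Let $Q(J)$ be the coefficient of $\mathrm dz_1\wedge\dots\wedge\mathrm dz_r$, evaluated at $z^*$, in the pullback of $\omega$ under $z\mapsto(z,J\hat z)$. Then $Q(J^*)\neq0$ and $\deg Q\le r(E-1)+r=\nu$. If $\omega$ pulls back to zero on $F_b$, then $Q(J_b)=0$. By Lemma C.1, this happens for at most a fraction $\nu\theta\le p^{-k}$ of the words.

Lemma 2.2 now gives the lower bound. The width in Lemma 2.3 is at most $9pkr^2\nu^3+6\nu kr^2\le12pkr^2\nu^3$. □

### C.2 Proof of Corollary 3.2

Let $f$ take inputs $(\zeta^1,\dots,\zeta^{L-1},u)$ with each $\zeta^j\in\mathbb R^{r+1}$. Its $j$th layer replaces $u$ by the second component of $\Phi(\zeta^j,u)$, which does not involve $\lambda$, and copies the later vectors $\zeta^i$. Its output is $\sigma_{\mathrm R}(1/2+u_1)$. This network has the stated width and does not depend on $t$.

Given $t$ and $N<p^{ks}$, take the data of Theorem 1.1 with $\epsilon<(1-Np^{-ks})/2$. Embed them by the affine map

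$$(z,u)\mapsto(\hat z,\lambda\hat z,\dots,\lambda^{L-2}\hat z,u).$$

By the proof of Lemma 2.3, $f$ classifies the embedded points correctly. The class $\mathcal G_{r,t}(N,l)$ is closed under affine precomposition, so each of its members misclassifies at least one of them. □

### C.3 Proof of Corollary 3.3

First count the labelings that these networks produce on $n$ fixed inputs, layer by layer as in [12]. Including breakpoints, slopes and intercepts, there are at most $W$ parameters once the nodes are assigned to layers, and there are at most $l^N$ such assignments. The breakpoints can be moved, without changing any output on these inputs, so that no argument equals a breakpoint.

Fix the pieces used by earlier layers on all $n$ inputs. The differences between arguments and breakpoints in the next layer are then at most $nW$ polynomials of degree at most $2l$ in the parameters. After the last layer, the same is true of the outputs minus $1/2$.

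By [13], any $m\ge W$ polynomials of degree at most $2l$ in $W$ variables have at most $(16elm/W)^W$ sign vectors. Each of the $l+1$ stages thus contributes a factor of at most $(44nl)^W$. The number $\Pi$ of labelings satisfies

$$\Pi\le l^N(44nl)^{W(l+1)}\le(44nl)^{3Wl}.$$

Put $\eta:=\sqrt{Wl\ln(44nl)/n}$, apply Theorem 1.1 with $\epsilon=\eta$, and sample $n$ of its points independently and uniformly. By symmetrization and Massart's finite class lemma, the largest amount by which a network's error on the full set exceeds its error on the sample has expectation at most

$$\sqrt{2\ln\Pi/n}\le\sqrt6\,\eta<4\eta.$$

Some sample attains this bound, and the deep network classifies that sample perfectly. □
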